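# The Worst-Case Error of Support Vector Regression in Sobolev Spaces for All Parameter Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the deterministic worst-case $L_q$-error of ε- and ν-support vector regression on quasi-uniform points. The error is given as a function of the fill distance, the noise level and the parameters of the machine. For Matérn kernels on smooth bounded domains the result covers every choice of the parameters, including tubes much narrower than the noise, and rests on a pointwise estimate valid up to the boundary. For arbitrary Sobolev kernels on Lipschitz domains it covers exact data and an explicit range of noise levels. The upper bounds improve those of Rieger and Zwicknagl (2009) by powers of the sample size. Together with the lower bounds they characterize the parameter choices of optimal order.

**Keywords:** support vector regression, worst-case error, sampling inequality, Matérn kernel, local energy estimate

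## 1. Introduction

Support vector regression (SVR) fits a kernel expansion to data by balancing a Hilbert space norm against the residuals that leave a tube around the data. The balance is set by a parameter $C$. The tube width ε is either prescribed (Vapnik, 1995) or optimized at a price ν (Schölkopf et al., 2000). Rieger and Zwicknagl (2009) analyzed both machines without a statistical model, using a sampling inequality of Wendland and Rieger (2005). Suppose that $f\in W_2^\tau(\Omega)$ is observed with errors $r_j$ at $N$ points of fill distance $h$. Their bound for the ε-SVR solution $s$ can be written as

$$
\|f-s\|_{L_q(\Omega)}\lesssim S\,h^{\tau-d(1/2-1/q)_+}+\frac{NS^2}{C}+\varepsilon+\|\mathbf r\|_{\ell_\infty},\qquad S^2=\|f\|_K^2+\frac{2C}{N}\sum_j(|r_j|-\varepsilon)_+ . \tag{1}
$$

Their bound for the ν-SVR is similar. These estimates give optimal orders for particular parameters, but say little about the others. For exact data, (1) tends to zero only if $C/N\to\infty$. For errors of size $\delta\ge2\varepsilon$, it is at least of order $N\delta$.

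This paper finds the true order of the error. For targets of norm at most $R$, noise level $\delta\le R$ and quasi-uniform points, it is

$$
\min\Big\{R,\ R\,h^{\tau-d(1/2-1/q)_+}+R\Big(\frac RC\Big)^{\frac{\tau-d/2+d/q}{\tau+d/2}}+\varepsilon+\delta\Big\}. \tag{2}
$$

For the ν-SVR, ε is replaced by $R^2/(\nu C)$. The factor $N$ has disappeared, and no parameter choice amplifies the noise. Theorem 12 proves (2) for all parameters if the kernel is a Matérn kernel and the boundary is smooth. It also treats targets with derivatives in $L_p$, $p>2$. For all kernels and domains admitted by Rieger and Zwicknagl, it proves (2) in a range that includes exact data and each parameter choice they propose.

Several earlier results are related. Arcangéli et al. (2007) proved sampling inequalities with general discrete norms. Hohage and Werner (2014) analyzed $L_1$ data fitting by an interpolation inequality with a free scale, and Section 4 combines this idea with sampling inequalities. Maddalena et al. (2021) gave computable deterministic bounds for ε-SVR when a noise bound is known. These works do not determine the order of the SVR error as a function of its parameters.

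Uniform stability has been studied for kernel interpolation, which is the linear limit $\varepsilon=0$, $C\to\infty$. De Marchi and Schaback (2010) bounded the noise amplification by $O(\sqrt N)$. Hangelbroek et al. (2010) obtained $O(1)$ on closed manifolds by local energy estimates, and Ehring et al. (2025) obtained it on intervals. We also use local energies. Since SVR is nonlinear, however, there is no Lagrange basis, and the length scale on which it smooths depends on the position and on the data. We handle this by an induction over scales in the style of Campanato (see Giaquinta, 1983), using the boundary regularity theory of Grubb (2015).

Sections 2 and 3 fix the setting. Sections 4 and 5 contain the sampling inequality and the bounds for general kernels. Sections 6 and 7 treat Matérn kernels with arbitrary noise. Section 8 proves the lower bounds and the main theorem.

## 2. Sobolev Kernels and Their Native Spaces

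Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, so it satisfies an interior cone condition, and $\tau>d/2$ is real. For $1<p<\infty$, the Bessel potential space $H_p^\sigma$ on $\mathbb R^d$ has the norm

$$\|v\|_{\sigma,p}=\|(1-\Delta)^{\sigma/2}v\|_{L_p(\mathbb R^d)} .$$

The space $H_p^\sigma(\Omega)$ of restrictions carries the quotient norm. We omit the index $p=2$, so that $H^\tau(\Omega)=W_2^\tau(\Omega)$, and write $p'$ for the conjugate exponent.

A *Sobolev kernel* is a positive definite kernel $K$ whose native space on Ω is $H^\tau(\Omega)$ with an equivalent norm $\|\cdot\|_K$. Wendland's functions are examples. So is the *Matérn kernel*, which we normalize as the convolution kernel of $(1-\Delta)^{-\tau}$. Other normalizations and length scales amount to rescaling $C$ and Ω.

We use the standard embedding and interpolation inequalities for these spaces (Triebel, 1983). In particular, suppose that $\sigma-d/p$ is positive and not an integer, and that $v$ vanishes near a point $x'$. The embedding into $C^{\sigma-d/p}$ and Taylor's formula give

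$$|v(x)|\lesssim|x-x'|^{\sigma-d/p}\|v\|_{\sigma,p},\qquad x\in\mathbb R^d. \tag{3}$$

Let $X=\{x_1,\dots,x_N\}\subset\Omega$ have fill distance $h=\sup_{x\in\Omega}\min_j|x-x_j|$. We always assume $h\le h_0$, where $h_0=h_0(\Omega,\tau)\le1$ is sufficiently small. We call $X$ *quasi-uniform* if $|x_i-x_j|\ge\gamma h$ for $i\ne j$, with a fixed $\gamma\in(0,1]$. In that case $N\asymp h^{-d}$. Moreover, disjoint smooth bumps of radius $\gamma h/2$ yield, for every $\mathbf z\in\mathbb R^N$, a *bump interpolant* $b$ with

$$b(x_j)=z_j,\qquad\|b\|_\tau\lesssim h^{d/2-\tau}\|\mathbf z\|_{\ell_2}. \tag{4}$$

The bound follows by scaling for integer orders and by interpolation in general.

Constants hidden in $\lesssim$ and $\asymp$ may depend on $\Omega,K,\tau,p,q$, and on γ where quasi-uniformity is assumed. They never depend on $h,N,C,\varepsilon,\nu$, the target or the noise.

## 3. Support Vector Regression

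The data satisfy $f(x_j)=y_j+r_j$ with $f\in H^\tau(\Omega)$. Put $|a|_\varepsilon=(|a|-\varepsilon)_+$. For $C>0$ and $0<\nu\le1$, the ν-SVR is

$$\min_{s\in H^\tau(\Omega),\ \varepsilon\ge0}\ \frac1N\sum_{j=1}^N|s(x_j)-y_j|_\varepsilon+\nu\varepsilon+\frac1{2C}\|s\|_K^2 . \tag{5}$$

For fixed $\varepsilon\ge0$, the ε-SVR is

$$\min_{s\in H^\tau(\Omega)}\ \frac1N\sum_{j=1}^N|s(x_j)-y_j|_\varepsilon+\frac1{2C}\|s\|_K^2 . \tag{6}$$

Both problems have solutions (Rieger and Zwicknagl, 2009, Section 4). If $(s,\varepsilon^*)$ solves (5), then $s$ solves (6) with $\varepsilon=\varepsilon^*$. We therefore treat the two machines together, and **for the ν-SVR the letter ε denotes $\varepsilon^*$**. We write $u=s-f$ and

$$e_j=\operatorname{sgn}(s(x_j)-y_j)\,|s(x_j)-y_j|_\varepsilon .$$

**Lemma 1** *The solution has the form $s=\sum_jw_jK(\cdot,x_j)$, where*

$$|w_j|\le\frac CN,\qquad w_je_j=-\frac CN|e_j|.$$

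*Furthermore, $u(x_j)=e_j+z_j$ with $|z_j|\le\varepsilon+|r_j|$.*

**Proof** Zero belongs to the subdifferential of (6) at $s$. This gives the expansion, with $-Nw_j/C$ a subgradient of $|\cdot|_\varepsilon$ at $s(x_j)-y_j$. Such a subgradient lies in $[-1,1]$ and equals $\operatorname{sgn}e_j$ if $e_j\neq0$. The last claim follows from $|s(x_j)-y_j-e_j|\le\varepsilon$. ∎

**Definition 2** *For $2\le p<\infty$, $1\le q\le\infty$, $R>0$ and $0\le\delta\le R$, the worst-case errors $\mathcal E^{(\nu)}$ of (5) and $\mathcal E^{(\varepsilon)}$ of (6) are*

$$\sup\big\{\|f-s\|_{L_q(\Omega)}:\ \|f\|_{H_p^\tau(\Omega)}\le R,\ \|\mathbf r\|_{\ell_\infty}\le\delta\big\}.$$

They will be described by the exponents

$$\alpha=\tau-d\Big(\frac1p-\frac1q\Big)_+,\qquad\theta=\min\Big\{1,\frac{\tau-d/p+d/q}{\tau+d/p}\Big\}. \tag{7}$$

## 4. A Sampling Inequality with Two Scales

Lemma 1 splits the sampled error into a part controlled in $\ell_1$ and a bounded part. The next inequality respects this splitting and contains a free length μ.

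**Theorem 3** *Let $1\le q\le\infty$ and $h\le\mu\le1$. If $v\in H^\tau(\Omega)$ and $v(x_j)=e_j+z_j$ for all $j$, then*

$$\|v\|_{L_q(\Omega)}\lesssim\big(h^{\tau-d(1/2-1/q)_+}+\mu^{\tau-d/2+d/q}\big)\|v\|_{H^\tau(\Omega)}+\mu^{-d+d/q}h^d\|\mathbf e\|_{\ell_1}+\|\mathbf z\|_{\ell_\infty}.$$

**Proof** Extend $v$ to $\mathbb R^d$ with the same norm. On a ball $B$ of radius λ there is a polynomial π of degree less than τ with

$$\|v-\pi\|_{L_\infty(B)}\lesssim\lambda^{\tau-d/2}|v|_{W_2^\tau(B)}, \tag{8}$$

by Dupont and Scott (1980) and Sobolev embedding. By Wendland (2005, Theorem 3.14), for each $x\in\Omega$ there are weights $a_j(x)$ such that $\sum_ja_j(x)\pi(x_j)=\pi(x)$ for all such polynomials, $\sum_j|a_j(x)|\lesssim1$, and $a_j(x)=0$ unless $|x-x_j|<ch$. Hence $|v|\lesssim v_1+v_2+\|\mathbf z\|_{\ell_\infty}$ on Ω, where

$$v_1(x)=h^{\tau-d/2}|v|_{W_2^\tau(B(x,ch))},\qquad v_2=\sum_j|e_j|\mathbf 1_{B(x_j,ch)} .$$

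We have $\|v_1\|_{L_\infty}\lesssim h^{\tau-d/2}\|v\|_\tau$, and Fubini's theorem gives $\|v_1\|_{L_2}\lesssim h^\tau\|v\|_\tau$. Thus $\|v_1\|_{L_q(\Omega)}\lesssim h^{\tau-d(1/2-1/q)_+}\|v\|_\tau$. Also $\|v_2\|_{L_1}\lesssim h^d\|\mathbf e\|_{\ell_1}$.

Now apply (8) on $B(x,\mu)$. The value $|\pi(x)|$ is bounded by a constant times the mean of $|\pi|$ over an interior cone at $x$ of radius comparable to μ. Therefore

$$|v(x)|\lesssim\mu^{\tau-d/2}\|v\|_\tau+\mu^{-d}\int_{\Omega\cap B(x,\mu)}|v|\lesssim T+\|\mathbf z\|_{\ell_\infty},$$

where $T=\mu^{\tau-d/2}\|v\|_\tau+\mu^{-d}h^d\|\mathbf e\|_{\ell_1}$. Together the two bounds give $|v|\lesssim v_1+\min\{v_2,T\}+\|\mathbf z\|_{\ell_\infty}$. Finally,

$$\|\min\{v_2,T\}\|_{L_q}\le\|v_2\|_{L_1}^{1/q}T^{1-1/q}\lesssim\mu^{d/q}T .\qquad∎$$

## 5. ν- and ε-SVR with General Sobolev Kernels

In this section $p=2$. For the ε-SVR define $S$ as in (1). For the ν-SVR put

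$$S^2=\|f\|_K^2+2C\min_{\varepsilon'\ge0}\Big(\nu\varepsilon'+\frac1N\sum_j|r_j|_{\varepsilon'}\Big).$$

For exact data, $S=\|f\|_K$ in both cases. We begin with stability and consistency, using the comparison argument of Rieger and Zwicknagl (2009).

**Lemma 4** *Both machines satisfy $\|s\|_K^2+\frac{2C}N\|\mathbf e\|_{\ell_1}\le S^2$. For the ν-SVR,*

$$\varepsilon^*\le\frac{S^2}{2\nu C}\le\frac{\|f\|_K^2}{2\nu C}+\|\mathbf r\|_{\ell_\infty}. \tag{9}$$

*If $X$ is quasi-uniform, then also $\|s\|_K\lesssim\|f\|_K+h^{-\tau}\|\mathbf r\|_{\ell_\infty}$.*

**Proof** Compare the minimum with the value at $f$, respectively at $(f,\varepsilon')$. The choice $\varepsilon'=\|\mathbf r\|_{\ell_\infty}$ gives the second inequality in (9). For the last claim compare with $f-b$, respectively $(f-b,0)$, where $b$ is the bump interpolant of $\mathbf r$. ∎

**Theorem 5** *Let $K$ be a Sobolev kernel and put $C_X=C/(Nh^d)$. For every $X$ with $h\le h_0$, both machines satisfy*

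$$\|f-s\|_{L_q(\Omega)}\lesssim Sh^\alpha+S(S/C_X)^\theta+\varepsilon+\|\mathbf r\|_{\ell_\infty}. \tag{10}$$

*If $X$ is quasi-uniform, then also*

$$\|f-s\|_{L_1(\Omega)}\lesssim h^\tau\|f\|_K+\|f\|_K^2/C+\varepsilon+\|\mathbf r\|_{\ell_\infty}. \tag{11}$$

**Proof** By Lemma 4, $\|u\|_K\le2S$. This proves (10) if $S\ge C_X$. Otherwise define $\mu_0<1$ by $\mu_0^{\tau+d/2}=S/C_X$. Then $h^d\|\mathbf e\|_{\ell_1}\le S\mu_0^{\tau+d/2}$, and Theorem 3 with $\mu=\max\{h,\mu_0\}$ gives (10).

For (11), take $q=1$ and $\mu=h$. Use the last claim of Lemma 4 together with $h^d\|\mathbf e\|_{\ell_1}\lesssim S^2/C\le\|f\|_K^2/C+2\|\mathbf r\|_{\ell_\infty}$. ∎

Distinguishing $\mu_0\le h$ from $\mu_0>h$ shows that $S(S/C_X)^\theta\le Sh^\alpha+h^{d/q}NS^2/C$. Thus (10) implies (1). It will turn out to be sharp when $S$ is comparable to the norm of the target. When the noise leaves the tube, however, $S$ grows with $C$. Removing this growth requires a local argument.

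## 6. Localization for Matérn Kernels

In this section and the next, $K$ is the Matérn kernel and $\partial\Omega$ is $C^\infty$. Put

$$J=(1-\Delta)^{\tau/2},\qquad\langle v,\varphi\rangle=\int_{\mathbb R^d}Jv\,J\varphi .$$

Then $K$ is the reproducing kernel of $H^\tau$ for this inner product. Let $E:H^\tau(\Omega)\to H^\tau$ be the extension of minimal norm. It satisfies $\|Ev\|_\tau=\|v\|_K$, and it is characterized by $\langle Ev,\varphi\rangle=0$ for all $\varphi\in H^\tau$ that vanish on Ω.

**Lemma 6** *If $1<p<\infty$ and $-1/p'<\sigma-\tau<1/p$, then $\|Ev\|_{\sigma,p}\lesssim\|v\|_{H_p^\sigma(\Omega)}$.*

**Proof** The operator $P=(1-\Delta)^{-\tau}$ is classical and elliptic of order $-2\tau$. Its symbol is even, and its principal symbol factors as $(|\xi'|+i\xi_d)^{-\tau}(|\xi'|-i\xi_d)^{-\tau}$. In the terminology of Grubb (2015), it has type and factorization index $-\tau$. Theorem 2 of that paper, specialized to the stated range of $(\sigma,p)$, says that

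$$P_\Omega:\{w\in H_p^{\sigma-2\tau}:\operatorname{supp}w\subset\overline\Omega\}\to H_p^\sigma(\Omega),\qquad w\mapsto(Pw)|_\Omega,$$

is Fredholm. It also says that $P_\Omega w\in C^\infty(\overline\Omega)$ forces $w$ into a space $\mathcal E_{-\tau}(\overline\Omega)$, which is contained in all these domains of definition.

For $(\sigma,p)=(\tau,2)$, the map is bijective by the Lax–Milgram lemma. By the regularity statement, for every admissible $(\sigma,p)$ it is then injective and its range contains $C^\infty(\overline\Omega)$. The range is closed, so the map is bijective. Since $E=PP_\Omega^{-1}$ on smooth functions, the claim follows by density. ∎

We now fix numbers

$$0<t<\min\{\tfrac12,\tau-\tfrac d2\},\qquad\sigma=\tau-t,\qquad\tau-\tfrac t4<\beta<\tau,\qquad\eta=\tfrac t8,$$

such that neither $\sigma-d/2$ nor β is an integer. Let $x_0\in\Omega$ and $B_\lambda=B(x_0,\lambda)$. All constants below are independent of $x_0$. A *cutoff of scale λ* is a function $\psi((\cdot-x_0)/\lambda)$ with a fixed profile $\psi\in C_c^\infty$.

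Two standard facts will be used repeatedly. First, for $m>0$ the convolution kernel of $(1-\Delta)^{m/2}$ is $O(|x|^{-d-m})$ away from the origin (Stein, 1993, Chapter VI). Functions with separated supports therefore satisfy

$$|\langle v,\varphi\rangle|\lesssim\iint\frac{|v(x)||\varphi(x')|}{|x-x'|^{d+2\tau}}\,dx\,dx'. \tag{12}$$

Second, if $\lambda\lesssim1$, $m\ge0$ and $v$ is supported in $B_{8\lambda}$, then Poincaré's inequality gives

$$\|v\|_{m,p}\asymp\lambda^{d/p-m}\|v(x_0+\lambda\,\cdot)\|_{m,p}. \tag{13}$$

On such functions, cutoffs of scale λ are uniformly bounded multipliers, and Sobolev embeddings hold with the powers of λ given by scaling. For example, $\|v\|_{L_1}\lesssim\lambda^{\tau+d/2}\|v\|_\tau$.

**Lemma 7** *Let $1<p<\infty$, and let ψ be a cutoff of scale λ.*

*(a) If $\lambda\lesssim1$ and $v,\varphi\in H^\tau$ are supported in $B_{8\lambda}$, then*

$$|\langle\psi v,\varphi\rangle-\langle v,\psi\varphi\rangle|\lesssim\lambda^{-t}\|v\|_{\sigma,p}\|\varphi\|_{\tau,p'} .$$

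*(b) There is $\kappa\in(0,1)$ with the following property. If $0<m\le\tau$, $\operatorname{supp}\psi\subset B_\lambda$, and $v\in H_p^m$ vanishes on $\Omega\cap B_{\lambda/\kappa}$, then*

$$\lambda^{-m}\|v\|_{L_p(B_\lambda)}+\|\psi v\|_{m,p}\lesssim\|v\|_{m,p}.$$

**Proof** (a) Rescaling to unit size turns the form into $\lambda^{d-2\tau}$ times the form with symbol $(\lambda^2+|\xi|^2)^\tau$. Split this symbol smoothly at $|\xi|\asymp1$. The low-frequency part has a uniformly bounded convolution kernel, so it contributes at most a constant times the product of the $L_1$-norms. The high-frequency part is bounded in the symbol class $S^{2\tau}_{1,0}$. Its commutator with the profile of ψ has order $2\tau-1\le2\tau-t$, and so maps $H_p^\sigma$ to $H_p^{-\tau}$. Scale back with (13).

(b) The claim is immediate if λ is bounded below. For small λ, fix an integer $n>\tau$ and take $y$ along the axis of an interior cone at $x_0$, with $|y|$ a large fixed multiple of λ. For suitable κ, the balls $B_\lambda+ky$, $1\le k\le n$, lie in $\Omega\cap B_{\lambda/\kappa}$. Hence $v$ agrees on $B_\lambda$ with the difference

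$$V=\sum_{k=0}^n(-1)^k\binom nkv(\cdot+ky).$$

We have $\|V\|_{m,p}\lesssim\|v\|_{m,p}$, and $H_p^m\subset B^m_{p,\infty}$ gives $\|V\|_{L_p}\lesssim\lambda^m\|v\|_{m,p}$. By scaling, $\|\psi V\|_{m,p}\lesssim\|V\|_{m,p}+\lambda^{-m}\|V\|_{L_p}$. ∎

The norm $\|\cdot\|_K$ involves the values of the extension outside Ω, where there are no data. The next lemma controls them.

**Lemma 8** *If $\lambda\lesssim1$ and $v\in H^\tau(\Omega)$ vanishes on $\Omega\cap B_\lambda$, then*

$$|Ev(x)|\lesssim|x-x_0|^\beta\lambda^{\sigma-d/2-\beta}\|v\|_{H^\sigma(\Omega)},\qquad x\in\mathbb R^d .$$

**Proof** Let $W=Ev$ and normalize $\|v\|_{H^\sigma(\Omega)}=1$. Lemma 6 and (3) give $\|W\|_\sigma\lesssim1$ and

$$|W(x)|\lesssim|x-x_0|^{\sigma-d/2}. \tag{14}$$

This proves the claim outside $B_{\kappa\lambda/2}$.

Choose $2=p_1<\dots<p_n=d/(\tau-\beta)$ with $d/p_{k-1}-d/p_k\le t$. Choose cutoffs $\psi_0,\dots,\psi_n$ of scale λ, supported in $B_{\kappa\lambda}$ and equal to one on $B_{\kappa\lambda/2}$, such that $\psi_{k-1}=1$ near $\operatorname{supp}\psi_k$. We show by induction that

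$$\|\psi_kW\|_{\tau,p_k}\lesssim\lambda^{-t-d/2+d/p_k},\qquad1\le k\le n. \tag{15}$$

Write $p=p_k$, $\psi=\psi_k$ and $\zeta=\psi_{k-1}$. Then $\|\zeta W\|_{\sigma,p}\lesssim\lambda^{-d/2+d/p}$. For $k=1$ this is Lemma 7(b). For $k>1$ it follows from the induction hypothesis and the scaled embedding $H^\tau_{p_{k-1}}\subset H^\sigma_{p_k}$.

Let $\phi$ be a Schwartz function with $\|\phi\|_{\tau,p'}\le1$, and put $V=\phi-E(\phi|_\Omega)$. Then $V$ vanishes on Ω, and $\|V\|_{\tau,p'}\lesssim1$ by Lemma 6. Both $\psi W$ and $\psi V$ vanish on Ω. Hence $\langle\psi W,\phi\rangle=\langle\psi W,V\rangle$ and $\langle W,\psi V\rangle=0$, so that

$$\langle\psi W,\phi\rangle=\big[\langle\psi\zeta W,\zeta V\rangle-\langle\zeta W,\psi\zeta V\rangle\big]+\langle\psi W,(1-\zeta)V\rangle-\langle(1-\zeta)W,\psi V\rangle .$$

By both parts of Lemma 7, the bracket is $O(\lambda^{-t-d/2+d/p})$. For every $\mu>0$, (14) and Lemma 7(b) give

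$$\|W\|_{L_1(B_\mu)}\lesssim\mu^{\sigma+d/2},\qquad\|V\|_{L_1(B_\mu)}\lesssim\mu^{\tau+d/p}.$$

Summing (12) over dyadic annuli bounds the other two terms by a constant times

$$\sum_{i\ge0}(2^i\lambda)^{-d-2\tau}\Big(\lambda^{\sigma+d/2}(2^i\lambda)^{\tau+d/p}+\lambda^{\tau+d/p}(2^i\lambda)^{\sigma+d/2}\Big)\lesssim\lambda^{-t-d/2+d/p}.$$

Duality proves (15). To finish, apply (3) to $\psi_nW\in H^\tau_{p_n}$, which vanishes near $x_0$. ∎

## 7. ν- and ε-SVR with Arbitrary Noise

Let $X$ be quasi-uniform. We identify $f$ with $Ef$ and regard $s$ as a function on $\mathbb R^d$. Since $\langle s,\varphi\rangle=\sum_jw_j\varphi(x_j)$, the function $s$ is its own minimal extension. Hence $u=E(u|_\Omega)$.

We measure the local size of the noise and the local roughness of the target by

$$\delta_*(x)^2=\sup_{\lambda\ge h}\Big(\frac h\lambda\Big)^d\sum_{|x_j-x|\le\lambda}r_j^2,\qquad G_\rho(x)^2=\|f\|_K^2+\int_{\mathbb R^d}\frac{\rho^{-d}\,|Jf(x')|^2}{(1+|x-x'|/\rho)^{d+2\eta}}\,dx' .$$

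Quasi-uniformity gives $\delta_*\lesssim\|\mathbf r\|_{\ell_\infty}$.

Fix $x_0\in\Omega$ and put $\omega=\varepsilon+\delta_*(x_0)$. Let ρ be the smallest number in $[h,\infty)$ for which

$$\Gamma:=G_\rho(x_0)+\omega\rho^{-\tau}\le C\rho^\tau. \tag{16}$$

It exists because the left side is continuous and bounded on $[h,\infty)$. Either $\rho=h$ or equality holds in (16). The number ρ plays the role of the smoothing length of the machine at $x_0$.

**Lemma 9** *With this choice of ρ, we have $|u(x_0)|\lesssim\rho^\tau\Gamma$.*

**Proof** Let $\chi_\lambda$ be a cutoff of scale λ with $0\le\chi_\lambda\le1$, equal to one on $B_\lambda$ and supported in $B_{2\lambda}$. Define

$$\Phi(\lambda)^2=\lambda^{-d}\Big(\|\chi_\lambda u\|_\tau^2+\frac CN\sum_j\chi_\lambda(x_j)^2|e_j|\Big),\qquad\Gamma_\lambda=\Gamma\,(\lambda/\rho)^\eta .$$

For $\lambda\ge\rho$, the definitions, Lemma 1 and the Cauchy–Schwarz inequality give

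$$\|Jf\|_{L_2(B_\lambda)}\lesssim\lambda^{d/2}\Gamma_\lambda,\qquad h^d\sum_{x_j\in B_{2\lambda}}z_j^2\lesssim\lambda^d\omega^2,\qquad h^d\sum_{x_j\in B_{2\lambda}}|z_j|\lesssim\lambda^d\omega. \tag{17}$$

*Step 1: an energy identity.* Let $\lambda\ge\rho$ and $\chi=\chi_\lambda$. Put

$$D(\varphi)=\langle\chi u,\varphi\rangle-\langle s,\chi\varphi\rangle,\qquad Z=\sum_jw_j\chi(x_j)^2z_j .$$

By Lemma 1, $\langle s,\chi^2u\rangle=Z-\frac CN\sum_j\chi(x_j)^2|e_j|$. Therefore

$$\lambda^d\Phi(\lambda)^2=D(\chi u)+Z .$$

Suppose that

$$|D(\varphi)|\lesssim\lambda^{d/2}\Gamma_\lambda\|\varphi\|_\tau\quad\text{for all }\varphi\in H^\tau\text{ supported in }B_{3\lambda}. \tag{18}$$

We claim that then $\Phi(\lambda)\lesssim\Gamma_\lambda$.

If $\rho>h$, equality in (16) gives $C\omega\le\Gamma^2$. Hence $|Z|\lesssim\lambda^d\Gamma^2$, by (17) and $|w_j|\le C/N$.

If $\rho=h$, let $b$ be the bump interpolant of the values $\chi(x_j)z_j$. It is supported in $B_{3\lambda}$, and $\|b\|_\tau\lesssim\lambda^{d/2}h^{-\tau}\omega\le\lambda^{d/2}\Gamma$. Since $Z=\langle s,\chi b\rangle=\langle\chi u,b\rangle-D(b)$, we get $|Z|\lesssim\lambda^d(\Phi(\lambda)+\Gamma_\lambda)\Gamma$.

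In both cases $\Phi(\lambda)^2\lesssim\Gamma_\lambda\Phi(\lambda)+\Gamma_\lambda^2$, which proves the claim.

The same computation applies with $\chi\equiv1$, using the bounds on $\mathbf z$ for a ball containing Ω. In this case $D(\varphi)=-\langle f,\varphi\rangle$, so $|D(\varphi)|\le\Gamma\|\varphi\|_\tau$ for all φ. We obtain, unconditionally,

$$\|u\|_\tau^2+\frac CN\|\mathbf e\|_{\ell_1}\lesssim\Gamma^2. \tag{19}$$

*Step 2: setting up the induction.* Fix $\lambda_*\in(0,1]$ such that $5\lambda_*$ is less than the cone radius and $2\lambda_*\operatorname{diam}\Omega\le1$. For a constant $M\ge1$ to be chosen, define $L\ge1$ by

$$M^2L^{-t^2/(4\tau)}=1 .$$

We prove by downward induction that

$$\Phi(\lambda)\le M\Gamma_\lambda\qquad\text{for }\lambda\in\{L\rho,2L\rho,4L\rho,\dots\}. \tag{20}$$

By (19), this holds for $\lambda\ge\lambda_*$ if $M$ is large enough. Let $L\rho\le\lambda<\lambda_*$, and assume the bound at $\lambda_k=2^k\lambda$ for all $k\ge1$. In Steps 3 and 4 we verify (18) with a constant independent of $M$. Step 1 then gives $\Phi(\lambda)\le c\,\Gamma_\lambda$ with $c$ independent of $M$, and choosing $M\ge c$ closes the induction.

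*Step 3: growth of the error.* Let $n$ be the first index with $\lambda_n\ge\operatorname{diam}\Omega$, and put $v_k=\chi_{\lambda_k}^2u$ for $1\le k\le n$. By (16), $\Gamma/C\le\rho^\tau$ and $\omega\le\rho^\tau\Gamma$. The induction hypothesis and (17) therefore give

$$\|v_k\|_\tau\lesssim M\lambda_k^{d/2}\Gamma_{\lambda_k},\qquad h^d\sum_j|v_k(x_j)|\lesssim\lambda_k^d\Big(\frac{\Phi(\lambda_k)^2}C+\omega\Big)\lesssim M^2\lambda_k^d\rho^\tau\Gamma\Big(\frac{\lambda_k}\rho\Big)^{2\eta}.$$

Apply Theorem 3 to $v_k$ with $q=2$ and $\mu=(\rho\lambda_k)^{1/2}\in[h,1]$, placing all sampled values in the $\ell_1$-part. Since $\tau-d/4>\tau/2$, this yields

$$\|v_k\|_{L_2(\Omega)}\lesssim M^2\Gamma\lambda_k^{\tau+d/2}(\rho/\lambda_k)^{\tau/2-2\eta}.$$

Put $\Theta=M^2L^{-t/4}\Gamma$, and note that $\Theta\le\Gamma$. Interpolation between $L_2(\Omega)$ and $H^\tau(\Omega)$, with $t/2-2\eta=t/4$, gives

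$$\|v_k\|_{H^\sigma(\Omega)}\lesssim M^2\Gamma\lambda_k^{t+d/2}(\rho/\lambda_k)^{t/4}\le\Theta\,\lambda_k^{t+d/2}\,2^{-kt/4}.$$

We have $v_n=u$ on Ω. Omitting restrictions to Ω from the notation, it follows that

$$u=Ev_1+\sum_{k=1}^{n-1}E(v_{k+1}-v_k)\qquad\text{on }\mathbb R^d .$$

The function $v_{k+1}-v_k$ vanishes on $B_{\lambda_k}$. By Lemma 8,

$$|E(v_{k+1}-v_k)(x)|\lesssim\Theta\,|x-x_0|^\beta\lambda^{\tau-\beta}\,2^{k(\tau-\beta-t/4)},$$

which is summable in $k$ by the choice of β. The function $Ev_1$ vanishes near a point $x'\in\Omega$ with $|x'-x_0|=5\lambda$. Lemma 6 and (3) give $|Ev_1(x)|\lesssim\Theta\lambda^{t+d/2}|x-x'|^{\sigma-d/2}$. Altogether,

$$|u(x)|\lesssim\Theta\,(\lambda+|x-x_0|)^\tau,\qquad x\in\mathbb R^d. \tag{21}$$

*Step 4: proof of (18).* Let $\zeta=\chi_{4\lambda}$, and let φ be supported in $B_{3\lambda}$. Then

$$D(\varphi)=\big[\langle\chi\zeta u,\varphi\rangle-\langle\zeta u,\chi\varphi\rangle\big]-\langle(1-\zeta)u,\chi\varphi\rangle-\langle f,\chi\varphi\rangle .$$

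By Lemma 7(a), the bracket is $O(\lambda^{-t}\|\zeta u\|_\sigma\|\varphi\|_\tau)$. By (21), the induction hypothesis and the choice of $L$,

$$\lambda^{-t}\|\zeta u\|_\sigma\le\big(\lambda^{-\tau}\|\zeta u\|_{L_2}\big)^{t/\tau}\|\zeta u\|_\tau^{1-t/\tau}\lesssim\lambda^{d/2}\Theta^{t/\tau}(M\Gamma_\lambda)^{1-t/\tau}\le\lambda^{d/2}\Gamma_\lambda .$$

By (12) and (21), the second term satisfies

$$|\langle(1-\zeta)u,\chi\varphi\rangle|\lesssim\Theta\lambda^{-\tau}\|\varphi\|_{L_1}\lesssim\lambda^{d/2}\Gamma\|\varphi\|_\tau .$$

For the third term, split $\int Jf\,J(\chi\varphi)$ into $B_{4\lambda}$ and its complement. On the complement, $|J(\chi\varphi)(x)|\lesssim\|\varphi\|_{L_1}|x-x_0|^{-d-\tau}$. By (17) and $\eta<\tau$,

$$|\langle f,\chi\varphi\rangle|\lesssim\lambda^{d/2}\Gamma_\lambda\|\varphi\|_\tau+\|\varphi\|_{L_1}\sum_{k\ge2}(2^k\lambda)^{-\tau}2^{k\eta}\Gamma_\lambda\lesssim\lambda^{d/2}\Gamma_\lambda\|\varphi\|_\tau .$$

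This proves (18), and hence (20).

*Step 5: conclusion.* The constants $M$ and $L$ are now fixed. If $\lambda=L\rho<\lambda_*$, the scaled Sobolev embedding gives

$$|u(x_0)|\lesssim\lambda^{\tau-d/2}\|\chi_\lambda u\|_\tau\le\lambda^\tau\Phi(\lambda)\lesssim\rho^\tau\Gamma .$$

Otherwise $\rho\gtrsim1$, and the claim follows from (19). ∎

Eliminating ρ gives a pointwise error bound. Put $G_*=\sup_{\rho>0}G_\rho$.

**Theorem 10** *Let $K$ be the Matérn kernel, $\partial\Omega$ smooth and $X$ quasi-uniform. Let $2\le p<\infty$ and $\|f\|_{H_p^\tau(\Omega)}\le R\le C$. For every noise vector and every $x\in\Omega$, both machines satisfy*

$$|f(x)-s(x)|\lesssim\varepsilon+\delta_*(x)+h^\tau G_h(x)+\min\Big\{\frac{G_*(x)^2}C,\ R\Big(\frac RC\Big)^{\frac{\tau-d/p}{\tau+d/p}}\Big\}. \tag{22}$$

*Consequently, for $1\le q\le\infty$,*

$$\|f-s\|_{L_q(\Omega)}\lesssim Rh^\alpha+R(R/C)^\theta+\varepsilon+\|\mathbf r\|_{\ell_\infty}. \tag{23}$$

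*For $2<q<\infty$, the last term can be replaced by $(N^{-1}\sum_j|r_j|^q)^{1/q}$.*

**Proof** Lemma 6 gives $\|Jf\|_{L_p}\lesssim R$. By the inequalities of Young and Hölder,

$$\|G_\rho\|_{L_p(\Omega)}\lesssim R,\qquad\|G_\rho\|_{L_\infty(\Omega)}\lesssim R(1+\rho^{-d/p}). \tag{24}$$

Lemma 9 with $x_0=x$ says that $|u(x)|\lesssim\omega+\rho^\tau G_\rho(x)$. This gives (22) if $\rho=h$ or if $\rho^\tau G_\rho(x)\le\omega$.

In the remaining case, equality in (16) gives $C\rho^\tau\le2G_\rho(x)$. Thus $\rho^\tau G_\rho(x)\le2G_*(x)^2/C$. Using (24) and $R\le C$, we also get first $\rho\lesssim1$ and then $\rho^{\tau+d/p}\lesssim R/C$. Hence

$$\rho^\tau G_\rho(x)\lesssim R\rho^{\tau-d/p}\lesssim R(R/C)^{\frac{\tau-d/p}{\tau+d/p}},$$

and (22) follows.

By (24), $\|h^\tau G_h\|_{L_q(\Omega)}\lesssim Rh^\alpha$. Let $T(x)$ be the minimum in (22), and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Then $G_*^2\lesssim R^2+\mathcal M(|Jf|^2)$. By the maximal theorem, $T$ has weak $L_{p/2}(\Omega)$-norm $O(R^2/C)$. For $q>p/2$ this implies

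$$\|T\|_{L_q(\Omega)}\lesssim(R^2/C)^{\frac p{2q}}\,\|T\|_{L_\infty}^{1-\frac p{2q}}\le R(R/C)^\theta .$$

For $p>2$ and $q\le p/2$, the strong maximal inequality gives $\|T\|_{L_q(\Omega)}\lesssim R^2/C$, and here $\theta=1$. The only remaining case, $p=2$ and $q=1$, is (11). This proves (23).

Finally, $\delta_*^2\lesssim\mathcal M\big(\sum_jr_j^2\mathbf 1_{B(x_j,\gamma h/2)}\big)$. The last claim follows because $\mathcal M$ is bounded on $L_{q/2}$ for $q>2$. ∎

## 8. Lower Bounds and the Worst-Case Error

We now show that every term is needed. The construction for the term in $h$ is classical (see Novak and Triebel, 2006). For the terms in $C$ and ν, we choose targets for which the norm of the solution is too small to approximate them.

**Lemma 11** *Let $K$ be any Sobolev kernel on a Lipschitz domain, and let $X$ be quasi-uniform. Both worst-case errors are at least a constant times*

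$$Rh^\alpha+\delta+R\min\{1,R/C\}^\theta .$$

*Moreover, $\mathcal E^{(\varepsilon)}\gtrsim\min\{R,\varepsilon\}$ and $\mathcal E^{(\nu)}\gtrsim\min\{R,R^2/(\nu C)\}$.*

**Proof** Below, $c$ denotes sufficiently small positive constants. The constant target $f=c\delta$ is compatible with the data $\mathbf y=0$, for which $s=0$. Exact data from $f=c\min\{R,\varepsilon\}$ also give $s=0$ in (6). This proves the bounds in δ and ε.

Fix a cube in Ω. For small λ it contains $m\asymp\lambda^{-d}$ disjoint open cubes $a_i+(0,\lambda)^d$. Fix $\psi=\Delta^k\psi_0\ne0$ with $\psi_0\in C_c^\infty((0,1)^d)$ and $2k\ge\tau$. Let $I$ index the $n$ cubes containing the fewest points of $X$, and put

$$f=A\sum_{i\in I}\psi\Big(\frac{\cdot-a_i}\lambda\Big),\qquad A=cR\lambda^\tau(n\lambda^d)^{-1/p}.$$

Scaling and interpolation give

$$\|f\|_{\tau,p}\le R,\qquad\|f\|_{L_q}\asymp A(n\lambda^d)^{1/q}\ \ (1\le q\le\infty),\qquad\|f\|_{-\tau}\lesssim\lambda^\tau\|f\|_{L_2}.$$

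We use exact data from this target.

First take $\lambda\asymp h$ with $m\ge2N$. Choose $n=1$ if $q\ge p$, and $n=\lfloor m/2\rfloor$ otherwise. The selected cubes contain no points, so $\mathbf y=0$ and $s=0$. The error is of order $Rh^\alpha$.

For general λ, we have $|\int_\Omega fs|\lesssim\lambda^\tau\|f\|_{L_2}\|s\|_K$. Suppose that

$$\|s\|_K^2\le c\,\lambda^{-2\tau}A^2n\lambda^d. \tag{25}$$

Then $\int_\Omega f(f-s)\ge\frac12\|f\|_{L_2}^2$, and Hölder's inequality gives $\|f-s\|_{L_q(\Omega)}\gtrsim A(n\lambda^d)^{1/q}$.

The selected cubes contain at most $Nn/m$ points. Comparison with the zero function, with tube width zero in (5), shows that

$$\|s\|_K^2\le\frac{2C}N\sum_j|f(x_j)|\lesssim CAn\lambda^d .$$

Thus (25) holds if $C\lambda^{2\tau}\le cA$. We can meet this condition in two ways:

- With $n=1$ and $\lambda^{\tau+d/p}=c\min\{1,R/C\}$, the error is at least of order $R\lambda^{\tau-d/p+d/q}$.
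- With $n=m$ and $\lambda^\tau=c\min\{1,R/C\}$, the error is at least of order $R\lambda^\tau$.

The larger of these two bounds has order $R\min\{1,R/C\}^\theta$.

For the ν-SVR, take $n=m$ and compare with the pair $(0,\|f\|_{L_\infty})$. This gives $\|s\|_K^2\lesssim\nu CA$. The second choice above therefore works with $\nu C$ in place of $C$. ∎

**Theorem 12 (Main theorem)** *Let $X$ be quasi-uniform with $h\le h_0$. Let $1\le q\le\infty$, $R>0$, $0\le\delta\le R$, $C>0$, $\varepsilon\ge0$ and $0<\nu\le1$. With α and θ from (7),*

$$\mathcal E^{(\varepsilon)}\asymp\min\Big\{R,\ Rh^\alpha+R\Big(\frac RC\Big)^\theta+\varepsilon+\delta\Big\},$$

$$\mathcal E^{(\nu)}\asymp\min\Big\{R,\ Rh^\alpha+R\Big(\frac RC\Big)^\theta+\frac{R^2}{\nu C}+\delta\Big\}$$

*in each of the following cases.*

*(a) $K$ is the Matérn kernel, $\partial\Omega$ is smooth and $2\le p<\infty$. There is no further condition on the parameters.*

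*(b) $K$ is any Sobolev kernel, Ω is Lipschitz and $p=2$, and $C(\delta-\varepsilon)_+\le R^2$ for the ε-SVR, respectively $\nu C\delta\le R^2$ for the ν-SVR. For exact data this covers all parameters.*

*(c) $K$ is any Sobolev kernel, Ω is Lipschitz, $p=2$ and $q=1$. There is no further condition on the parameters.*

**Proof** The lower bounds follow from Lemma 11. If $C<R$, both minima equal $R$, and Lemma 1 gives $\|s\|_K\lesssim\sum_j|w_j|\le C$. Hence the error is $O(R)$.

Let $C\ge R$. Then (23) holds in all three cases. In case (a) this is Theorem 10. In case (b) it follows from (10), since $S\lesssim R$ and $C_X\asymp C$. In case (c) it is (11).

The error is also $O(R)$. Indeed, if $\varepsilon\ge\|\mathbf y\|_{\ell_\infty}$ then $s=0$, and otherwise $\varepsilon\lesssim R$ in (23). For the ν-SVR, it remains to insert (9) into (23). ∎

No method can have worst-case error of smaller order than

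$$\mathcal E_0=Rh^\alpha+\delta .$$

This is because the constructions for these two terms produce the data $\mathbf y=0$, which are compatible with both $f$ and $-f$. Comparing the terms in Theorem 12 with $\mathcal E_0$ gives all parameter choices that attain this order.

**Corollary 13** *In case (a), consider any sequence of problems with $\mathcal E_0/R\to0$. The ε-SVR has worst-case error $O(\mathcal E_0)$ if and only if*

$$C\gtrsim R\,(R/\mathcal E_0)^{1/\theta}\quad\text{and}\quad\varepsilon\lesssim\mathcal E_0 .$$

*The ν-SVR has worst-case error $O(\mathcal E_0)$ if and only if*

$$C\gtrsim R\,(R/\mathcal E_0)^{1/\theta}\quad\text{and}\quad\nu C\gtrsim R^2/\mathcal E_0 .$$

*For exact data and $p=2$, the same holds for every Sobolev kernel on a Lipschitz domain.*

In case (a), every choice with $C\ge Rh^{-\tau-d/2}$ and with $\varepsilon\le Rh^\tau$, respectively $\nu\ge h^{d/2}$, is thus of optimal order for all $p$, $q$ and δ at once. The noise level need not be known, and $C$ cannot be too large.

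For exact data and $p=q=2$, the threshold for the ε-SVR is $C\asymp Rh^{-\tau-d/2}$. This is smaller by a factor of order $\sqrt N$ than the value in Corollary 17 of Rieger and Zwicknagl (2009). For the ν-SVR with $\nu=1/N$, their value $C\asymp Rh^{-\tau-d}$ is the exact threshold.

## 9. Summary and Outlook

We have determined the order of the worst-case error of the ν- and the ε-SVR. It is the sum of four separate contributions, from sampling, regularization, the tube and the noise, capped at the size of the target. A sampling inequality with two scales suffices for exact data and moderate noise. Arbitrary noise levels require a local energy argument, which also gives pointwise bounds in terms of the local noise and the local roughness of the target.

For $q>1$, the result without parameter restrictions is proved only for Matérn kernels on smooth domains. Some assumption beyond norm equivalence is plausible there, since Hou and Li (2026) show that equivalent norms can change the uniform bias rate of kernel ridge regression. We have not identified the weakest such assumption for SVR. For strongly non-uniform points, Theorem 5 still gives an upper bound, but a matching description would have to involve the local density of the points.
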